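# Learning Ising Models up to the Locking Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for an arbitrary sequence of graphs, the temperatures at which the structure of a zero-field Ising model on $p$ nodes can be learned from $O(\log p)$ samples. Every sequence has an inverse temperature $\beta_c$ beyond which its ferromagnet contains a locked pair, that is, two nodes whose correlation tends to one. Below $\beta_c$ we show that the model is loosely connected in the sense of Wu, Srikant and Ni, whatever the signs of its coefficients, so their max-min conditional independence test recovers the graph from $C\log p$ samples. We also give an algorithm that uses $C\log p$ samples and whose running time is a polynomial of fixed degree. Above $\beta_c$, no algorithm can decide the presence of every single edge from $O(\log p)$ samples with polynomially small error. The edge coefficients are assumed bounded away from zero and infinity, but nothing is assumed about degrees, cycles or correlation decay. On power-law random graphs with exponent larger than three, $\beta_c$ is the ferromagnetic critical point.

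## 1. Introduction

Social and biological networks usually contain hubs, whose degrees grow with the size of the network. When such a network is modeled as a Markov random field, one would like to recover its graph from a number of samples that is logarithmic in the number of nodes. For Ising models, the general guarantees of this kind deteriorate exponentially with the largest degree. The following example shows that the degree is not the right parameter.

**Example 1.1.** Let all edge coefficients equal $\beta>0$. A star with $d$ leaves is a tree, and can be learned from $O(\log d)$ samples. Now let two nodes $i,j$ have $d$ common neighbors. Then $X_i\ne X_j$ has probability $e^{-\Omega(d)}$. Until such a sample appears, the data say essentially nothing about whether $(i,j)$ is an edge. ∎

The second graph is hard because $i$ and $j$ are locked together. We prove that, up to an arbitrarily small change of temperature, this is the only obstruction to learning a ferromagnet from logarithmically many samples. The same criterion governs general Ising models in the worst case over signs.

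Our starting point is the paper of Wu, Srikant and Ni [25]. They call a model *loosely connected* if every non-edge has a small conditioning set that makes its endpoints nearly independent, and keeps them so when a few more nodes are added, while no edge has such a set. They learn these models by a max-min conditional independence test. They verify the property for bounded degree graphs and for Erdős–Rényi graphs with correlation decay, and propose it as a common form of the earlier sufficient conditions. We show that it is also essentially necessary.

Call a model *unlocked* if, after its coefficients are replaced by their absolute values and multiplied by $1+\eta$, all pair correlations stay bounded away from one. Our results are the following.

1. Every unlocked model is loosely connected, with constants independent of the graph (Theorem 3.5).
2. Every unlocked model can be learned from $O(\log p)$ samples in time $O(p^{c_0})$, where $c_0$ is an absolute constant (Theorem 4.3).
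3. Every sequence of weighted graphs has a threshold $\beta_c$ such that both algorithms succeed for $\beta<\beta_c$ and logarithmic sample complexity is impossible for $\beta>\beta_c$ (Theorem 5.2).

An unlocked model can have hubs of polynomial degree, unboundedly many disjoint paths between two nodes, and long-range order. The small conditioning sets therefore cannot be read off from the graph. We obtain them from a sharp threshold argument. If the dependence between two nodes is spread over many edges, none of them influential, then it grows very quickly as the temperature is lowered, and the pair locks.

Our constants are large, and we do not settle the case $\beta=\beta_c$. For a particular choice of signs, cancellations may allow learning beyond $\beta_c$.

### 1.1 Relation to Prior Work

Bresler, Mossel and Sly [4] learn bounded degree models by exhaustive search, and Bresler [3] does so in nearly quadratic time at any temperature. Vuffray et al. [24] and Klivans and Meka [17] obtain sample complexity $e^{O(\lambda)}\log p$, where $\lambda=\max_i\sum_j|J_{ij}|$ is the width. When the coefficients are bounded below, bounded width means bounded degree, and all such models are unlocked. On a power-law graph these bounds are exponential in a power of $p$.

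Gaitonde and Mossel [10] replace bounded width by the condition that each local field is bounded with constant probability, which fails at the center of a large star. Chandrasekaran and Klivans [5] treat random coefficients scaled by the square root of the degree, using more than logarithmically many samples.

The closest positive results are [25] and the local separation criterion of Anandkumar, Tan, Huang and Willsky [1]. For unbounded degrees, both use two separate hypotheses: short paths have a small separator, and long paths are negligible by correlation decay. Neither proves a converse to these hypotheses. We derive the separators from a condition on pair correlations alone.

Santhanam and Wainwright [22] used highly correlated pairs to prove lower bounds. Shanmugam et al. [23] developed this for pairs joined by many short paths, and asked about Chung–Lu graphs. Our converse is their mechanism. The contribution here is the matching upper bound.

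Several tools are borrowed. Lemma 3.2 is the inequality of Ding, Song and Sun [7], with their induction carried out for coefficients of both signs. Theorem 3.4 rests on the influence inequality of Graham and Grimmett [12]; for independent percolation it would follow from Friedgut's junta theorem [9]. Theorem 3.6 is modeled on the sampling lemma of Karger, Klein and Tarjan [16]. The greedy step of our algorithm follows [3, 20].

Section 2 fixes notation, and Section 3 gives the structural results. The algorithms are in Section 4 and the threshold theorem is in Section 5. Section 6 treats particular graph families. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Ising Model

Let $G=(V,E)$ have $p$ nodes. The zero-field Ising model with coefficients $J$ is
$$P_J(x)\propto\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^V .$$
We set $J_{ij}=0$ on non-edges and write $|J|$ for the entrywise absolute value. The letter $W$ always denotes a ferromagnet, meaning $W\ge0$.

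An external field $h$ is equivalent to an extra node $0$ with $J_{0i}=h_i$: replace each sample $X$ by $(\sigma,\sigma X)$ with an independent uniform sign $\sigma$. Our results apply with fields whenever this enlarged model satisfies their hypotheses.

For $i\notin A$, define
$$\lambda_i(x_A)=\frac12\log\frac{P(X_i=+1\mid x_A)}{P(X_i=-1\mid x_A)} .$$
For a ferromagnet $W$, the *effective coupling* $K_W(i,B)$ is $\lambda_i(x_B)$ evaluated at $x_B\equiv+1$. In particular,
$$\tanh K_W(i,j)=\mathbb E_W[X_iX_j].$$
By Griffiths' inequalities, $K_W(i,B)$ is nondecreasing in $W$ and in $B$, and $K_W(i,j)\ge W_{ij}$. Changing one coefficient by $w$ changes $K_W(i,B)$ by at most $|w|$.

### 2.2 Random-Cluster Measures

Given a ferromagnet $W$, put $v_e=e^{2W_e}-1$. For $U\subset V$ and $s\ge0$, define a measure on sets $\omega\subset E$ of open edges by
$$\phi_s^U(\omega)\propto2^{k_U(\omega)}\prod_{e\in\omega}e^sv_e ,$$
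where $k_U(\omega)$ counts the components of $(V,\omega)$ that miss $U$. It corresponds to the ferromagnet $W[s]$ defined by $e^{2W[s]_e}-1=e^sv_e$. By convexity, $W[s]\le\rho W$ for $s\le\log\rho$. We write $A\leftrightarrow B$ if an open path joins $A$ to $B$.

We use three facts. The first two are standard [13, 21].

**(F1)** Given the other edges, $e$ is open with odds $e^sv_e/2$ or $e^sv_e$, and these odds increase with the other edges. Hence $\phi^U_s$ satisfies the FKG inequality and increases stochastically in $s$. Conditioning $e$ to be closed is the same as deleting it.

**(F2)** Draw $X\sim P_J$. Open each edge $(u,v)$ with $J_{uv}X_uX_v>0$ independently with probability $1-e^{-2|J_{uv}|}$. Given $\omega$, the components carry independent uniform signs. Given $X_U=x_U$, the law of $\omega$ is $\phi_0^U$ for $W=|J|$, conditioned on a decreasing event: that $x_U$ extends to a configuration satisfying all open edges. For a ferromagnet this coupling gives
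$$\tanh K_W(i,B)=\phi_0^B(i\leftrightarrow B),\qquad \frac{P_W(X_A\equiv-1,\ X_{U\setminus A}\equiv+1)}{P_W(X_U\equiv+1)}=\phi_0^U(A\nleftrightarrow U\setminus A).\tag{1}$$
In particular, $\phi_0^U(i\nleftrightarrow U\setminus i)=e^{-2K_W(i,U\setminus i)}$.

**(F3)** [12, Theorem 5.1] There is an absolute constant $c_*>0$ with the following property. Let $\mathcal A$ be a nontrivial increasing event and $f=\phi^U_s(\mathcal A)$. Suppose that every edge is open with probability in $[q,1-q]$, and that every influence $\phi^U_s(\mathcal A\mid e\text{ open})-\phi^U_s(\mathcal A\mid e\text{ closed})$ is at most $\tau\le1/2$. Then
$$\frac{df}{ds}\ge c_*q^2f(1-f)\log\frac1{2\tau}.$$

### 2.3 Structure Learning

An algorithm receives $n$ independent samples and returns a graph $\hat G$. As in [25], a family of models has *logarithmic sample complexity* if some algorithm with $n=O(\log p)$ has $\Pr(\hat G\ne G)=O(p^{-\alpha})$ uniformly over the family, for some $\alpha>0$. A hat denotes a quantity computed from the samples. A property of random graphs holds *almost always* if its probability tends to one.

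## 3. Unlocked Ising Models

**Definition 3.1.** Let $a,\eta,M>0$. An Ising model $J$ is *$(a,\eta,M)$-unlocked* if $|J_e|\ge a$ on every edge and
$$K_{(1+\eta)|J|}(i,j)\le M\qquad\text{for all }i\ne j .$$

The definition implies $(1+\eta)|J_e|\le M$. We put $\pi_0=(1+e^{2M})^{-1}$.

### 3.1 The Effect of Conditioning

Conditioning creates external fields of both signs, and we need to bound their effect. Write $\lambda_o(J,g)$ for half the log odds of $X_o$ in the model with coefficients $J$ and external field $g$.

**Lemma 3.2.** *If $|J|\le W$ and $|g-g'|\le2h$ entrywise, then $|\lambda_o(J,g)-\lambda_o(J,g')|\le2\lambda_o(W,h)$.*

*Proof.* The case $J=W$ is [7, Theorem 1.1]. See Appendix A for both signs. ∎

Let $S,B$ be disjoint sets not containing $i$. Delete from $|J|$ all edges that meet $S$ and all edges between $i$ and $B$. Let $R(i,B\mid S)$ be the effective coupling between $i$ and $B$ in what remains. It is nonincreasing in $S$. The oscillation of a function is its maximum minus its minimum.

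**Corollary 3.3.** *Fix $x_S$. As functions of $x_B$,*
$$\operatorname{osc}\Big(\lambda_i(x_S,x_B)-\sum_{j\in B}J_{ij}x_j\Big)\le2R(i,B\mid S),\qquad \operatorname{osc}\lambda_i(x_S,x_B)\le2K_{|J|}(i,B).\tag{2}$$
*In an unlocked model, flipping one coordinate of $x_A$ changes $\lambda_i(x_A)$ by at most $2M$, and*
$$P(x_A)\ge(1+e^{2M|A|})^{-|A|},\qquad P(X_i\ne X_j)\ge\pi_0 .\tag{3}$$

*Proof.* Apply Lemma 3.2 on $V\setminus(S\cup B)$ with $h_u=\sum_{j\in B}|J_{uj}|$. For the first bound, drop the field induced directly on $i$, which enters $\lambda_i$ additively.

Taking $B=\{j\}$ gives the statement about one flip. Since $\lambda_i(-x_A)=-\lambda_i(x_A)$, it follows that $|\lambda_i(x_A)|\le M|A|$. The chain rule gives (3). ∎

### 3.2 Small Separators

The next theorem is an approximate form of Menger's theorem. It says that a bounded effective coupling is always explained by a bounded cut.

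**Theorem 3.4.** *For all $a,b,L,\delta>0$ and $\rho>1$ there is a constant $D$ with the following property. Let $W$ be a ferromagnet with nonzero coefficients in $[a,b]$, and suppose $K_{\rho W}(i,B)\le L$. Then there is a set $F$ of at most $D$ edges such that $K_{W-F}(i,B)\le\delta$.*

*Proof.* See Appendix B. ∎

Our conditional independence test is based on the log odds ratio. For $A\subset V\setminus\{i,j\}$, let
$$J_{ij}(x_A)=\tfrac12\big[\lambda_i(x_A,x_j=+1)-\lambda_i(x_A,x_j=-1)\big],\qquad \Delta(X_i;X_j\mid X_A)=\max_{x_A}|J_{ij}(x_A)| .$$
The test is symmetric in $i,j$ and vanishes exactly when $X_i\perp X_j\mid X_A$.

By [25, Definition 3.2], a model is *$(D_1,D_2,\epsilon)$-loosely connected* if, for such a test,
$$\min_{|S|\le D_1}\ \max_{|T|\le D_2}\ \Delta(X_i;X_j\mid X_{S\cup T})\tag{4}$$
is at most $\epsilon/4$ on non-edges and at least $\epsilon$ on edges.

**Theorem 3.5.** *There is $D=D(a,\eta,M)$ such that every $(a,\eta,M)$-unlocked Ising model is $(D,D,4a/5)$-loosely connected.*

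*Proof.* Apply Theorem 3.4 with $W=|J|$, $B=\{j\}$, $\rho=1+\eta$ and $\delta=a/5$. From each edge of $F$ other than $(i,j)$, choose an endpoint outside $\{i,j\}$. Call the resulting set $S_{ij}$.

Every $A\supset S_{ij}$ has $R(i,j\mid A)\le a/5$. By (2),
$$|J_{ij}(x_A)-J_{ij}|\le a/5\qquad\text{for all }A\supset S_{ij}\text{ and all }x_A .$$
For a non-edge take $S=S_{ij}$ in (4). For an edge take $T=S_{ij}$. ∎

### 3.3 Light Nodes

Definition 3.1 concerns only pairs, and a node may well be locked to a set, as the center of a star is locked to its leaves. However, this cannot happen to most members of the set at once.

**Theorem 3.6.** *For all $a,M>0$ and $\rho>1$ there is a constant $L$ with the following property. Let $W$ be a ferromagnet with nonzero coefficients at least $a$, and suppose $K_{\rho W}(i,j)\le M$ for all $i\ne j$. Then in every set $U$ with $|U|\ge2$, at least three quarters of the nodes satisfy*
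$$K_W(i,U\setminus i)\le L .$$

*Proof.* See Appendix C. ∎

## 4. Algorithms and Concentration

Throughout this section the model is $(a,\eta,M)$-unlocked, and the algorithms know only these three numbers. Let
$$Q_u(T)=\mathbb E\operatorname{Var}(X_u\mid X_T).$$

### 4.1 Concentration and the Max-Min Test

**Lemma 4.1.** *For all $k,\xi,\alpha>0$ there is $C=C(k,\xi,\alpha,M)$ such that the following holds with probability at least $1-p^{-\alpha}$ when $n\ge C\log p$. All $\hat Q_u(T)$ with $|T|\le k$, and all $\hat J_{ij}(x_A)$ with $|A|\le k$, are within $\xi$ of their true values.*

*Proof.* By Hoeffding's inequality, all empirical marginals on at most $k+2$ nodes are accurate to $\xi'$, except with probability $2(2p+1)^{k+2}e^{-2n\xi'^2}$. By (3), the true marginals are bounded below by a constant. Near them, the statistics are Lipschitz functions of the marginals, with constants depending only on $k$ and $M$. ∎

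The algorithm CondST of [25] declares an edge when the empirical version of (4) exceeds $\epsilon/2$. Theorem 3.5 and Lemma 4.1 give the following.

**Corollary 4.2.** *For every $\alpha>0$, $\mathrm{CondST}(D,D,4a/5)$ recovers the graph of every $(a,\eta,M)$-unlocked model from $O(\log p)$ samples with probability at least $1-p^{-\alpha}$. Its running time is $O(np^{2D+2})$.* ∎

### 4.2 Reducing the Computational Complexity

The exponent in Corollary 4.2 depends on the model. To remove this dependence, we peel off nodes in rounds, and compute the separators from the part of the graph already learned.

Let $\rho=(1+\eta)^{1/3}$, and take $L$ from Theorem 3.6 with $W=\rho^2|J|$. Call $i$ *light in $U$* if $K_{\rho^2|J|}(i,U\setminus i)\le L$. The algorithm keeps a set $U$ of unfinished nodes and maintains the following invariant.

**(I)** All edges with an endpoint outside $U$ are known, together with weights $\hat W_e\in[\,|J_e|,\rho|J_e|\,]$.

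There are two subroutines.

* $\mathrm{Separate}(i,\delta)$ uses only the weights in (I). It either fails, or returns a set $S\subset V\setminus U$ with $|S|\le D'(\delta)$ and $R(i,U\setminus i\mid S)\le\delta$. It does not fail when $i$ is light in $U$. It is constructed in Appendix D.1.
* $\mathrm{Grow}(i,S,\tau)$ starts from $T=S$. While some $u\in U\setminus i$ has $\hat Q_i(T)-\hat Q_i(T\cup u)>\tau^2/2$, it adds such a node to $T$. It returns $T$, which has at most $|S|+2/\tau^2$ elements.

The constants $g_1,\tau_1,\delta_2,\tau_2$ below are fixed in Appendix D.

---

**Algorithm Peel.** Set $U=V$. While $|U|\ge2$, perform steps 1–4 for each $i\in U$, and then remove from $U$ all nodes that were not skipped. A node is also skipped if Separate fails.

1. Let $S_1=\mathrm{Separate}(i,1)$ and $T_1=\mathrm{Grow}(i,S_1,\tau_1)$. Skip $i$ if $\hat Q_i(T_1)<2g_1$.
2. Let $S_2=\mathrm{Separate}(i,\delta_2)$ and $T_2=\mathrm{Grow}(i,S_2,\tau_2)$.
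3. Let $C_i=\{u\in U\setminus i:\hat Q_u(T_2)\le\pi_0/2\}$.
4. For $j\in C_i$, compute $\hat J_{ij}=\hat J_{ij}(x_A)$ with $A=S_2\cup C_i\setminus j$ and $x_A\equiv+1$. If $|\hat J_{ij}|>a/2$, declare $(i,j)$ an edge and set $\hat W_{ij}=|\hat J_{ij}|+2\delta_2$.

---

Step 1 rejects every node that still has many neighbors in $U$. Step 3 is needed because a neighbor of $i$ may be a hub. The greedy search can then choose other nodes that predict the hub, and never choose the hub itself.

**Theorem 4.3.** *There is an absolute constant $c_0$ such that, for all $a,\eta,M,\alpha>0$, the following holds with some $C=C(a,\eta,M,\alpha)$. Given $n\ge C\log p$ samples from any $(a,\eta,M)$-unlocked Ising model, Peel recovers the graph with probability at least $1-p^{-\alpha}$. Its running time is at most $C(np^2+p^{c_0})$.*

*Proof.* See Appendix D. ∎

## 5. The Threshold for Logarithmic Sample Complexity

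We first record the lower bound, in the manner of [22, 23].

**Lemma 5.1.** *Let $W,W'$ be ferromagnets that differ only in that one of them has an edge $(i,j)$, of weight $w$, and the other does not. Suppose $\theta=e^{2w-2K_W(i,j)}<1$.*

1. *For any algorithm using $n$ samples, the error probabilities under $W$ and $W'$ sum to at least $(1-\theta)^n$.*
2. *Take $m$ disjoint copies of $W$ and replace a uniformly chosen copy by $W'$. Any algorithm recovers this graph with probability at most $\big((1+2e^{2w}\theta)^n/m\big)^{1/2}$.*

*Proof.* The two laws agree conditionally on $X_iX_j$, and each gives $X_i\ne X_j$ probability at most $\theta$. Their total variation distance is therefore at most $\theta$. Coupling the samples one at a time proves part 1.

The likelihood ratio $r=P_{W'}/P_W$ satisfies $|r-1|\le e^{2w}$, so $\mathbb E_Wr^2\le1+2e^{2w}\theta$. Let $q_l$ be the probability that the algorithm names copy $l$ when no copy is replaced. By Cauchy–Schwarz, its success probability is at most $m^{-1}\sum_l\big((\mathbb E_Wr^2)^nq_l\big)^{1/2}$. Part 2 follows from $\sum_lq_l\le1$. ∎

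Let $(W_p)$ be any sequence of ferromagnets on $p$ nodes with nonzero coefficients in a fixed interval $[a,b]\subset(0,\infty)$. For example, $W_p$ may be the adjacency matrix of an arbitrary graph. Define its *locking threshold* by
$$\beta_c=\sup\Big\{\beta\ge0:\ \sup_p\max_{i\ne j}\mathbb E_{\beta W_p}[X_iX_j]<1\Big\}\in[0,\infty].$$
Let $\mathcal C(\beta)$ consist of the Ising models whose nonzero coefficients have absolute value in $[\beta a,\beta b]$ and which, after relabeling the nodes, satisfy $|J_{ij}|\le\beta(W_p)_{ij}$ on all pairs but at most one. The exceptional pair prevents a learner from ruling out an edge by prior knowledge alone.

**Theorem 5.2.**

1. *If $0<\beta<\beta_c$, then the models in $\mathcal C(\beta)$ are loosely connected with common constants. The family has logarithmic sample complexity, attained by both CondST and Peel.*
2. *If $\beta>\beta_c$, then $\mathcal C(\beta)$ does not have logarithmic sample complexity. This holds even if the learner knows $W_p$, and knows that the model is a ferromagnet differing from $\beta W_p$ on at most one pair.*

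*Proof.* For part 1, choose $\eta>0$ with $(1+\eta)\beta<\beta_c$. The effective couplings of $(1+\eta)\beta W_p$ are bounded, and the exceptional pair adds at most $(1+\eta)\beta b$. Thus all models in the family are $(\beta a,\eta,M)$-unlocked for one $M$. Apply Theorem 3.5, Corollary 4.2 and Theorem 4.3.

For part 2, along a subsequence there are pairs with $K_{\beta W_p}(i,j)\to\infty$. Delete the edge $(i,j)$ if it is present, and otherwise add it with weight $\beta a$. Then $\theta\to0$ in Lemma 5.1. With $n=O(\log p)$, one of the two error probabilities is at least $p^{-o(1)}$. ∎

Taking disjoint copies does not change $\beta_c$. By part 2 of Lemma 5.1 with $m=p$, for $\beta>\beta_c$ a logarithmic number of samples then fails to give even a constant probability of success.

## 6. The Threshold for Specific Graph Families

In this section $W$ is the adjacency matrix of $G$, and $t=\tanh\beta$.

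### 6.1 Small Cuts and Few Paths

If every two nodes can be separated by deleting at most $d$ edges, then $K_{\beta W}(i,j)\le\beta d$, and $\beta_c=\infty$. This covers bounded degree graphs and forests at all temperatures.

For other graphs, let $Y_{ij}=\sum_\gamma t^{|\gamma|}$, where the sum runs over the self-avoiding paths from $i$ to $j$.

**Proposition 6.1.** *We have $K_{\beta W}(i,j)\le(\beta/t)Y_{ij}$. In particular, if any two nodes are joined by at most $C\mu^\ell$ paths of each length $\ell$, where $\mu\ge1$, then $\tanh\beta_c\ge1/\mu$.*

*Proof.* See Appendix E. ∎

Only paths between two fixed nodes are counted, so the condition puts no bound on the degrees.

### 6.2 Power-Law Random Graphs

In the Chung–Lu graph with weights $w_1,\dots,w_p>0$, each pair is an edge independently with probability $w_iw_j/\sum_lw_l$. Assume that, for some $\gamma>0$,
$$\nu_p=\frac{\sum_lw_l^2}{\sum_lw_l}\to\nu<\infty,\qquad \max_lw_l^2\le p^{-\gamma}\sum_lw_l .$$

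**Proposition 6.2.**

1. *If $\nu\tanh\beta<1$, there is $M$ such that $\max_{i\neq j}K_{\beta W}(i,j)\le M$ almost always.*
2. *Suppose $\nu\tanh\beta>1$, and that the empirical law of the weights converges, weakly and in second moment, to a law on $(0,\infty)$ with unbounded support. Then $\max_{i\ne j}K_{\beta W}(i,j)\to\infty$ in probability.*

*Proof.* See Appendix E. ∎

Both parts apply to power laws with exponent larger than three. Hence, for $\nu\tanh J_{\max}<1$, almost always every Ising model on such a graph with $J_{\min}\le|J_e|\le J_{\max}$ can be learned from $O(\log p)$ samples in polynomial time. This is so although the largest degree is a power of $p$. For constant weights, the condition reduces to the hypothesis $c\tanh J_{\max}<1$ of [25].

### 6.3 The Case $\beta=\beta_c$

The margin $\rho>1$ cannot be removed from Theorem 3.4. Join $i$ and $j$ by $d=\lceil t^{-\ell}\rceil$ disjoint paths of length $\ell$, and let $\ell\to\infty$. Then $K_{\beta W}(i,j)=d\operatorname{artanh}(t^\ell)\to1$, and all other pairs have effective coupling at most $2\beta$. Deleting a bounded number of edges does not change the limit $1$. This sequence sits exactly at its threshold. We do not know whether bounded effective couplings without a margin always imply logarithmic sample complexity.

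## Appendix A. Proof of Lemma 3.2

We follow the induction of [7]. For fixed $J,W,h$, the lemma is equivalent to
$$|\mathbb E_{J,g}X_o-\mathbb E_{J,g'}X_o|\le2\,\mathbb E_{W,h}X_o\qquad\text{whenever }|g-g'|\le2h .\tag{5}$$
One direction uses $|\tanh x-\tanh y|\le2\tanh(|x-y|/2)$. For the other, add a common constant to $g_o$ and $g'_o$ so that the two log odds become opposite.

We induct on $|V|$, and then on the size of the support of $h$. The case $h=0$ is trivial. Otherwise pick $v$ with $k=h_v>0$, and let $h^0$ be $h$ with $h_v$ replaced by zero. If $v=o$, the claim follows from the claim for $h^0$, because the field at $o$ enters $\lambda_o$ additively.

Suppose $v\ne o$. Let $m_\pm=\mathbb E_{J,g}[X_o\mid X_v=\pm1]$, and define $m'_\pm$ in the same way from $g'$. These numbers do not depend on $g_v,g'_v$. Put
$$F(u,w)=(1-u)m_++um_--wm'_+-(1-w)m'_-,\qquad \Lambda(u,w)=\frac14\log\frac{(1-u)(1-w)}{uw}.$$
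At $u=P_{J,g}(X_v=-1)$ and $w=P_{J,g'}(X_v=+1)$, the left side of (5) is $|F(u,w)|$, and $2\Lambda(u,w)=\lambda_v(J,g)-\lambda_v(J,g')$. Exchanging $g$ and $g'$ if necessary, assume $\Lambda(u,w)\ge0$, which means $u+w\le1$.

The induction hypothesis gives two bounds on the affine function $F$.

First, fixing $X_v$ in the two models leaves fields on $V\setminus v$ that differ at each $y$ by at most $2(h_y+W_{yv})$. Hence
$$|F|\le M_\infty:=2\,\mathbb E_{W,h}[X_o\mid X_v=+1]$$
at the four corners of $[0,1]^2$.

Second, replace $g_v$ and $g_v'$ by a common real number. As this number varies, the corresponding point traces a whole level curve $\{\Lambda=\mu\}$. The claim for $h^0$, applied at $v$, gives $|\mu|\le z:=\lambda_v(W,h^0)$. Applied at $o$, it gives
$$|F|\le M_0:=2\,\mathbb E_{W,h^0}X_o$$
on the curve. The curve has endpoints $(0,1)$ and $(1,0)$, and the chord between them is $\{\Lambda=0\}$. By convexity, $|F|\le M_0$ on $\{0\le\Lambda\le\mu_+\}$, where $\mu_+=\max(\mu,0)$.

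Let
$$s_0=\frac{P_{W,h}(X_v=-1)}{P_{W,h^0}(X_v=-1)}=\frac{1+e^{2z}}{1+e^{2z+2k}}\le\frac{1+e^{2\mu_+}}{1+e^{2\mu_++2k}} .$$
Then $2\,\mathbb E_{W,h}X_o=s_0M_0+(1-s_0)M_\infty$, and $M_0\le M_\infty$ by FKG.

Return to the actual point $(u,w)$, which has $\Lambda(u,w)\le\mu_++k$. Put $s=\max(s_0,u+w)$. We claim that $0\le\Lambda(u/s,w/s)\le\mu_+$. The lower bound holds because $u+w\le s$, with equality if $s=u+w$. If $s=s_0$, use $s(1-u)=(s-u)+(1-s)u$ and Cauchy–Schwarz to get
$$s\sqrt{(1-u)(1-w)}\ge\sqrt{(s-u)(s-w)}+(1-s)\sqrt{uw}.$$
Dividing by $\sqrt{uw}$ gives
$$e^{2\Lambda(u/s,w/s)}\le s(1+e^{2\mu_++2k})-1\le e^{2\mu_+},$$
as claimed. Finally, $F(u,w)=sF(u/s,w/s)+(1-s)F(0,0)$, so
$$|F(u,w)|\le sM_0+(1-s)M_\infty\le s_0M_0+(1-s_0)M_\infty .$$
This is (5). ∎

## Appendix B. Proof of Theorem 3.4

Let $s_1=\log\rho$ and $t=\tanh\delta$. For $s\in[0,s_1]$ and $F\subset E$, let $f(s,F)$ be the probability of $i\leftrightarrow B$ under $\phi_s^B$ with the edges of $F$ deleted. By (1), $f(s_1,\emptyset)\le\tanh L$. We need a bounded set $F$ with $f(0,F)\le t$.

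By (F1), there is $q=q(a,b,\rho)>0$ such that all conditional edge probabilities of these measures lie in $[q,1-q]$. Define
$$\psi(f)=\log\frac{f+t}{1-f},\qquad \Gamma=\psi(\tanh L)-\psi(0)+1,\qquad \tau=\frac12\exp\Big(-\frac{4\Gamma}{c_*q^2s_1}\Big).$$
We have $\psi'\ge1$ on $[0,1)$, and $\psi'(f)\ge1/(2f(1-f))$ when $f\ge t$.

Choose $(s,F)$ to minimize
$$\Phi(s,F)=\psi(f(s,F))+\Gamma(1-s/s_1)+q\tau|F| .$$
Comparison with $(s_1,\emptyset)$ gives $\Gamma(1-s/s_1)+q\tau|F|\le\Gamma-1$. Therefore $s>0$ and $|F|\le D:=\lceil\Gamma/(q\tau)\rceil$.

No remaining edge has influence larger than $\tau$ on the event $i\leftrightarrow B$. Indeed, deleting an edge lowers $f$ by its influence times its probability of being open. An influence above $\tau$ would lower $\psi(f)$ by more than $q\tau$, contradicting minimality.

Suppose that $f(s,F)\ge t$. Then (F3) gives
$$\partial_s\psi(f(s,F))\ge\tfrac12c_*q^2\log\frac1{2\tau}=\frac{2\Gamma}{s_1}.$$
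So $\partial_s\Phi>0$, and decreasing $s$ slightly would decrease $\Phi$. This is again a contradiction. Hence $f(0,F)\le f(s,F)<t$. ∎

## Appendix C. Proof of Theorem 3.6

Let $s_1=\log\rho$, and write $\phi_s=\phi_s^U$ and $\mathbb E_s$ for its expectation. For $A\subset U$, let $\kappa_A(\omega)$ be the least number of open edges whose removal disconnects $A$ from $U\setminus A$. It is an increasing function of $\omega$. Write $\kappa_i=\kappa_{\{i\}}$ and
$$\Psi_s(A)=-\log\phi_s(\kappa_A=0).$$
By (1), we must bound $\Psi_0(\{i\})=2K_W(i,U\setminus i)$ for most $i$.

**Step 1: an entropy bound.** Draw $X$ from the ferromagnet $W[s_1]$, and let $\mathsf A=\{i\in U:X_i=-1\}$. By (1),
$$\mathbb E\,\Psi_{s_1}(\mathsf A)=H(X_U)+\log P(X_U\equiv+1)\le|U|\log2,\tag{6}$$
where $H$ is the entropy. Since $W[s_1]\le\rho W$, the set $\mathsf A$ separates any two given nodes of $U$ with probability at least $\pi_0$.

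**Step 2: from $\Psi$ to cuts.** This step is a form of an inequality of Grimmett and Piza [14]. For fixed $A$, differentiation gives
$$\partial_s\Psi_s(A)=\mathbb E_s|\omega|-\mathbb E_s\big[\,|\omega|\ \big|\ \kappa_A=0\big].$$
The event $\kappa_A=0$ is decreasing. By FKG and Strassen's theorem, there is a coupling $\omega'\subset\omega$ with $\omega\sim\phi_s$ and $\omega'\sim\phi_s(\cdot\mid\kappa_A=0)$. In this coupling $|\omega\setminus\omega'|\ge\kappa_A(\omega)$. Thus $\partial_s\Psi_s(A)\ge\mathbb E_s\kappa_A$, and the right side increases with $s$. Integrating over $[s_1/2,s_1]$ gives
$$\Psi_{s_1}(A)\ge\frac{s_1}2\,\mathbb E_{s_1/2}\,\kappa_A .\tag{7}$$

**Step 3: packing paths.** We use the theorem of Lovász [18] and Cherkassky [6]. In a multigraph in which every node outside $U$ has even degree, there are $\frac12\sum_{i\in U}\kappa_i$ edge-disjoint paths, each joining two distinct nodes of $U$.

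Apply it to $\omega$ with every edge doubled. We obtain $\sum_i\kappa_i(\omega)$ such paths in $\omega$, with each edge used at most twice. Consequently $\kappa_A(\omega)$ is at least half the number of these paths whose endpoints are separated by $A$. Averaging over $\mathsf A$, with $\omega$ fixed, gives
$$\mathbb E\,\kappa_{\mathsf A}(\omega)\ge\frac{\pi_0}2\sum_{i\in U}\kappa_i(\omega).$$
Together with (6) and (7), this yields
$$\sum_{i\in U}\mathbb E_{s_1/2}\,\kappa_i\le\frac{4|U|}{\pi_0s_1}.$$
Put $r=32/(\pi_0s_1)$. By Markov's inequality, used twice, at least three quarters of the nodes satisfy $\phi_{s_1/2}(\kappa_i\le r)\ge1/2$.

**Step 4: thinning.** Draw $\omega\sim\phi_{s_1/2}$. Delete each open edge independently with probability $\theta=(1-e^{-s_1/2})e^{-2M}$, and call the result $\tilde\omega$.

We claim that $\tilde\omega$ stochastically dominates $\phi_0$. Since $\omega\supset\tilde\omega$, (F1) gives
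$$\Pr(e\in\tilde\omega\mid\tilde\omega\setminus e)\ge(1-\theta)\frac{e^{s_1/2}u}{1+e^{s_1/2}u}\ge\frac u{1+u}.$$
Here $u\in\{v_e/2,v_e\}$ denotes the odds of $e$ under $\phi_0$ when the other open edges are $\tilde\omega\setminus e$. The last inequality uses $1+u\le e^{2M}$. Holley's criterion [11, Theorem 4.8] proves the claim.

If $\kappa_i(\omega)\le r$, thinning removes a minimum cut with probability at least $\theta^r$. For the nodes found in Step 3 we conclude that $\phi_0(\kappa_i=0)\ge\theta^r/2$. The theorem holds with $L=\frac12\log(2\theta^{-r})$. ∎

## Appendix D. Proof of Theorem 4.3

Fix a round in which (I) holds, and a node $i\in U$. Put $B=U\setminus i$. Unless stated otherwise, constants depend only on $a,\eta,M$.

We assume that all empirical statistics used below are accurate to
$$\xi=\min\{\tau_1^2/4,\ \tau_2^2/4,\ g_1,\ \pi_0/4,\ \delta_2\}.$$
Section D.5 justifies this assumption.

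### D.1 The Subroutine Separate

Let $\hat W$ be the ferromagnet formed by the edges with an endpoint outside $U$. Put $f(F)=\tanh K_{\hat W-F}(i,B)$.

We have $f(F)=2Z''/Z'-1$, where $Z'$ and $Z''$ are the partition functions of the zero-field ferromagnets obtained by merging $B$, respectively $B\cup i$, into one node. Jerrum and Sinclair [15] give a fully polynomial randomized approximation scheme for such partition functions. Thus $f(F)$ can be estimated to any constant accuracy, with error probability $p^{-\alpha-10}$, in time $O(p^{c})$ for an absolute constant $c$.

Let $t=\tanh\delta$. Take $D$ and $q$ from Appendix B for the parameters $a,M,L,\rho$ and the target $\operatorname{artanh}(t/3)$. Put $\zeta=q^Dt/(3D)$ and $D'(\delta)=\lceil2/\zeta\rceil$.

The subroutine starts from $F=\emptyset$. It estimates $f(F)$ and all $f(F\cup e)$ to accuracy $\zeta/4$. If the estimate of $f(F)$ is at most $3t/4$, it stops. Otherwise it adds the edge with the smallest estimate and repeats. It fails if more than $D'(\delta)$ edges would be needed. On stopping, it returns one endpoint outside $U$ from each edge of $F$.

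On stopping we have $f(F)\le t$. Edges inside $B$ do not affect $K(i,B)$, so (I) gives $R(i,B\mid S)\le\delta$.

Now let $i$ be light, so that $K_{\rho\hat W}(i,B)\le L$. If the subroutine does not stop at $F$, then $f(F)>2t/3$. Theorem 3.4, applied to $\hat W-F$, gives a set $F'$ of at most $D$ edges with $f(F\cup F')\le t/3$.

Work under $\phi_0^B$ for $\hat W-F$. Let $I$ be the indicator of $i\leftrightarrow B$, and let $O$ be the indicator that some edge of $F'$ is open. The function $\sum_{e\in F'}\mathbf 1_{e\in\omega}-O$ is increasing. By FKG,
$$\sum_{e\in F'}\operatorname{Cov}(I,\mathbf 1_{e\in\omega})\ge\operatorname{Cov}(I,O)=\Pr(O=0)\big(f(F)-f(F\cup F')\big)\ge q^Dt/3 .$$
Some edge therefore satisfies $f(F)-f(F\cup e)\ge\operatorname{Cov}(I,\mathbf 1_{e\in\omega})\ge\zeta$. The edge actually chosen lowers $f$ by at least $\zeta/2$, so the subroutine does not fail.

### D.2 The Output of Grow

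Let $S=\mathrm{Separate}(i,\delta)$ and $T=\mathrm{Grow}(i,S,\tau)$. For $u\in B\setminus T$,
$$\tau^2\ge Q_i(T)-Q_i(T\cup u)=\mathbb E\,\frac{\operatorname{Cov}(X_i,X_u\mid X_T)^2}{\operatorname{Var}(X_u\mid X_T)} .$$
Hence
$$\mathbb E\,|\operatorname{Cov}(X_i,X_u\mid X_T)|\le\tau .\tag{8}$$

Let $N$ be the set of neighbors of $i$ in $B\setminus T$. Fix $x_T$, and let $\nu_\pm$ be the law of $X_N$ given $x_T$ and $X_i=\pm1$. Write $\mathrm{KL}(x_T)$ for the relative entropy of $\nu_+$ with respect to $\nu_-$.

The set $B'=(T\cap B)\cup N$ contains all neighbors of $i$ in $B$, so $R(i,B'\mid S)\le R(i,B\mid S)\le\delta$. Bayes' rule and (2) give
$$\ell(y):=\log\frac{\nu_+(y)}{\nu_-(y)}=2h(y)+r(y),\qquad h(y)=\sum_{j\in N}J_{ij}y_j,\qquad\operatorname{osc}r\le4\delta .\tag{9}$$
We have $\mathrm{KL}(x_T)\le\nu_+(\ell)-\nu_-(\ell)$. We also have
$$\nu_+(y_j)-\nu_-(y_j)=\frac{2\operatorname{Cov}(X_i,X_j\mid x_T)}{\operatorname{Var}(X_i\mid x_T)}.$$
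Therefore
$$\mathrm{KL}(x_T)\le4\delta+\frac{4M}{\operatorname{Var}(X_i\mid x_T)}\sum_{j\in N}|\operatorname{Cov}(X_i,X_j\mid x_T)| .\tag{10}$$
The next two subsections compare (10) with lower bounds on $\mathrm{KL}(x_T)$.

### D.3 Step 1 Accepts Light Nodes and Rejects Hubs

Here $\delta=1$ and $T=T_1$. Set
$$g_1=\frac1{3\cosh^2(MD'(1)+L)},\qquad c_1=\tfrac12e^{-2L}\log\cosh2a,\qquad\tau_1=\frac{g_1c_1}{8M}.$$

Suppose $i$ is light. Flip the spins of $S_1$ one at a time, and then those of $T\cap B$ together. By (2), this changes $\lambda_i(x_T)$ by at most $2M|S_1|+2L$. It also reverses its sign, so $|\lambda_i(x_T)|\le MD'(1)+L$. Thus $Q_i(T)\ge3g_1$, and $i$ passes step 1.

For the converse we need the following bound, which holds whether or not $i$ is light.

**Lemma D.1.** *If $|N|>|T|$, then $\mathrm{KL}(x_T)\ge c_1|N|-4$ for every $x_T$.*

*Proof.* The set $U'=N\cup T\cup\{i\}$ has at most $2|N|$ elements. By Theorem 3.6, at least half the nodes of $N$ are light in $U'$.

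Generate $\omega$ as in (F2). Let $I$ be the set of $j\in N$ whose component contains no other node of $U'$. Given $X_{U'}$, the law of $\omega$ is $\phi_0^{U'}$ conditioned on a decreasing event. By FKG and (1), each light $j$ belongs to $I$ with conditional probability at least $e^{-2L}$.

Given $\omega$ and $X_{U'\setminus I}$, the spins in $I$ are independent and uniform. Condition on this information and apply Jensen's inequality. We obtain
$$\log\nu_+(e^{-2h})\ge-2\nu_+(h)+\mathbb E\Big[\sum_{j\in I}\log\cosh2J_{ij}\ \Big|\ x_T,X_i=+1\Big]\ge-2\nu_+(h)+c_1|N| .$$
Since $\nu_+(e^{-\ell})=1$, (9) gives
$$\mathrm{KL}(x_T)=\nu_+(\ell)+\log\nu_+(e^{-\ell})\ge2\nu_+(h)+\log\nu_+(e^{-2h})-4 .$$
The lemma follows. ∎

Suppose $i$ passes step 1, so that $Q_i(T)\ge g_1$. Suppose also that $|N|>|T|$. Multiply (10) by $\operatorname{Var}(X_i\mid x_T)$, take expectations, and use (8) and Lemma D.1. This gives
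$$Q_i(T)\,(c_1|N|-8)\le4M|N|\tau_1=\tfrac12g_1c_1|N| ,$$
which forces $|N|\le16/c_1$. In all cases, a node that passes step 1 has at most
$$d:=2\big(D'(1)+2/\tau_1^2\big)+16/c_1$$
neighbors in $U$.

### D.4 Steps 2–4 Find the Neighbors

Assume that $i$ passed step 1 and that the second call to Separate succeeded. Now $\delta=\delta_2$ and $T=T_2$. The constants are chosen in the following order:
$$c_2=\frac{a^2e^{-4Md}}4,\qquad\delta_2=\min\Big\{1,\ \frac a8,\ \frac{(\rho-1)a}4,\ \frac{c_2\pi_0}{32}\Big\},$$
$$g_2=\frac1{\cosh^2(MD'(\delta_2)+Md+1)},\qquad\tau_2=\frac{c_2\pi_0g_2}{32Md}.$$

**Lemma D.2.** *For $j\in N$ and every $x_T$, we have $\mathrm{KL}(x_T)\ge c_2\operatorname{Var}(X_j\mid x_T)$.*

*Proof.* Condition further on $X_i$ and $X_{N\setminus j}$, which are at most $d$ spins. By Corollary 3.3, the resulting values of $\lambda_j$ lie in an interval of length $2Md$. This interval also contains $\lambda_j(x_T)$. Hence each value of $X_j$ has conditional probability at least
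$$m=\tfrac14e^{-4Md}\operatorname{Var}(X_j\mid x_T).$$

Fix $X_{N\setminus j}$. By (9), the log odds of $X_j$ under $\nu_+$ and $\nu_-$ differ by at least $4a-4\delta_2\ge2a$. The second derivative of the Bernoulli log-partition function is at least $m/2$ between these two parameters. The relative entropy of the two conditional laws is therefore at least $\frac12\cdot\frac m2\cdot(2a)^2=ma^2$. The chain rule completes the proof. ∎

By (2), $\lambda_i(x_{S_2},x_B)$ has oscillation at most $2Md+2$ in $x_B$. The values $\lambda_i(x_{S_2},x_{T\cap B})$ lie in the same range. The flipping argument of Section D.3 then gives $\operatorname{Var}(X_i\mid x_T)\ge g_2$. By (8), (10) and Lemma D.2, every $j\in N$ satisfies
$$c_2Q_j(T)\le4\delta_2+\frac{4Md\tau_2}{g_2}\le\frac{c_2\pi_0}4 .$$
Neighbors that lie in $T$ have $Q_j(T)=0$. Thus $C_i$ contains every neighbor of $i$ in $U$.

The set $C_i$ has bounded size. Each $u\in C_i$ has $Q_u(T)\le3\pi_0/4$. So $X_u$ agrees with some Boolean function of $X_T$, except with probability at most $Q_u(T)/2\le3\pi_0/8$. Two nodes with the same function would disagree with probability less than $\pi_0$, contradicting (3). Hence $|C_i|\le2^{2^{|T|}}$.

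Since $C_i$ contains all neighbors of $i$ in $B$, we have $R(i,C_i\mid S_2)\le\delta_2$. By (2) and the sampling accuracy, step 4 gives
$$|\hat J_{ij}-J_{ij}|\le2\delta_2\le a/4\qquad\text{for all }j\in C_i.$$
The declared edges are therefore exactly the edges from $i$ to $U$. Their weights satisfy $|J_{ij}|\le\hat W_{ij}\le|J_{ij}|+4\delta_2\le\rho|J_{ij}|$, so (I) is preserved.

### D.5 Completion of the Proof

None of the constants above depends on $n$ or $p$. All conditioning sets have size bounded by a constant $k$ determined by them. Lemma 4.1, with this $k$ and with $\xi$, gives the assumed accuracy for all such sets simultaneously. Their adaptive choice therefore causes no difficulty.

Invariant (I) holds trivially at the start. Every round removes all light nodes, which form at least three quarters of $U$. When $|U|\le1$, (I) says that the whole graph is known.

Steps 1–4 are run $O(p)$ times in total. Each run evaluates $O(p)$ empirical statistics, at cost $O(n)$ each. It also makes $O(p^2)$ calls to the approximation scheme of [15]. A union bound over these calls, together with Lemma 4.1 for $\alpha+1$, gives the error probability. If the time bound is exceeded, the algorithm is stopped. ∎

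## Appendix E. Paths and Random Graphs

### E.1 Proof of Proposition 6.1

Fixing $X_j=+1$ puts a field $\beta$ on each neighbor $v$ of $j$ in $G-j$. Switch these fields on one at a time. Let $C_{iv}$ denote the zero-field correlation in $G-j$. By Lemma 3.2, the field at $v$ changes $\lambda_i$ by at most
$$2\operatorname{artanh}\big(C_{iv}\tanh(\beta/2)\big)\le\beta C_{iv}.$$
Fisher's inequality [8] bounds $C_{iv}$ by $\sum_\gamma t^{|\gamma|}$ over the self-avoiding paths from $i$ to $v$ in $G-j$. Summing over $v$ gives $(\beta/t)Y_{ij}$. ∎

### E.2 Proof of Proposition 6.2

*Part 1.* By Proposition 6.1, it suffices to bound $\max_{i\ne j}Y_{ij}$. The expected number of paths of length $\ell$ between two given nodes is at most $p^{-\gamma}\nu_p^{\ell-1}$. For a suitable $\ell_0=O(\log p)$, the paths longer than $\ell_0$ contribute at most $p^{-3}$ to $\mathbb EY_{ij}$. Almost always they contribute at most $1$ for every pair. Call the other paths short, and let $Y'_{ij}$ be their contribution.

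A union $H$ of paths from $i$ to $j$ can be built from the two nodes $i,j$ by adding
$$x(H)=|E(H)|-|V(H)|+2$$
ears. An ear is a path between two nodes already present whose edges and interior nodes are new. Moreover, $H$ contains at most $2^{x(H)}$ paths from $i$ to $j$. This is because $x(H)$ is the dimension of its cycle space once $i$ and $j$ are identified.

Let $k=\lceil4/\gamma\rceil$. Give a tuple of paths the weight $t^{\text{total length}}$. Let $\Sigma_{ij}$ be the total weight of the $k$-tuples of short paths from $i$ to $j$ whose union has $x\ge k$.

Suppose $Y'_{ij}\ge2^k+1$, and choose paths one at a time. While the current union has $x<k$, the short paths not contained in it have total weight at least $1$, and each of them increases $x$. Hence $\Sigma_{ij}\ge1$.

On the other hand, a given union $H$ arises from at most $2^{kx(H)}$ tuples, each of weight at most $t^{|E(H)|}$. Summing over the ears one at a time gives
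$$\mathbb E\,\Sigma_{ij}\le\sum_{x\ge k}\Big(\frac{2^k(k\ell_0+2)^2\,p^{-\gamma}}{1-\nu_pt}\Big)^x=O(p^{-3}).$$
Almost always, then, $Y_{ij}\le2^k+2$ for all pairs.

*Part 2.* By (F1), the random-cluster measure dominates independent percolation with parameter $t$. After averaging over the graph, this percolation is a random graph with edge probabilities $tw_iw_j/\sum_lw_l$.

Set aside the two nodes $i,j$ of largest weight. Their weights tend to infinity. Since $\nu t>1$, the remaining graph almost always has a component of linear size [2, Theorem 3.1]. The limit law has no atom at zero, so this component also has linear total weight. Both $i$ and $j$ are therefore joined to it with probability tending to one.

By (1), the correlation $\mathbb E_{\beta W}[X_iX_j]$ tends to one in mean, and hence in probability. ∎
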